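# Regret Bounds for Learning from Noisy Labels by Expanding a Single Square

Claude

*Autonomous unpublished manuscript*

## Abstract

Under class-conditional label noise, a classifier can be learned by fitting class probabilities to the noisy labels and correcting for the noise only when predicting. Zhang, Lee & Agarwal (2021) justified this method by bounding its regret on the clean distribution in terms of the regret of a strongly proper composite loss on the noisy distribution. We give a simpler proof of their theorem, in full generality. We compare the learned classifier with an arbitrary competitor and expand one square, whose three terms are bounded directly from the definitions. The proof needs no Bayes optimal classifier, no intermediate regret bound, and no use of Jensen's inequality. It also improves the constant from $2$ to $\sqrt2$, which is best possible. For the multiclass logistic loss, we show that one Taylor expansion replaces the whole earlier argument, including Pinsker's inequality, and gives a bound half as large.

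## 1. Introduction

Training labels are often unreliable, while the classifier learned from them is judged against the true labels. In the *class-conditional noise* (CCN) model, each label is corrupted according to a fixed stochastic matrix $\mathbf C$. A common remedy is to build $\mathbf C$ into the training loss (Natarajan et al., 2013; van Rooyen & Williamson, 2017; Patrini et al., 2017).

Zhang et al. (2021) showed that the correction can be postponed until prediction. Their method uses class probability estimation (CPE) to fit a model $\mathbf q$ to the noisy class probabilities $\mathbf p$. For a loss matrix $\mathbf L$ with columns $\boldsymbol\ell_y$, it then predicts a label $\widehat h(x)$ minimizing $\langle\mathbf q(x),\mathbf C^{-1}\boldsymbol\ell_y\rangle$. Their main result (their Theorem 4) applies when $\mathbf q$ comes from a scoring function $\mathbf f$ and an $s$-strongly proper composite loss $\psi$. It bounds the regret on the clean distribution $D$ by the surrogate regret on the noisy distribution $\widetilde D$:

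$$
\operatorname{regret}^{\mathbf L}_D[\widehat h]\;\le\;2\max_y\|\boldsymbol\ell_y\|\cdot\|\mathbf C^{-1}\|\cdot\sqrt{\tfrac2s\operatorname{regret}^{\psi}_{\widetilde D}[\mathbf f]}\,. \tag{1}
$$

They derive it from a bound in terms of $\mathbf E\|\mathbf p-\mathbf q\|$ (their Theorem 1). To apply it to the logistic loss, they verify strong properness using Pinsker's inequality (their Lemma 3).

In this paper, we obtain Eq. (1), with a better constant, by expanding

$$
0\le \mathbf E\|\mathbf p-\mathbf q-t\mathbf v\|^2 ,
$$

where $\mathbf v$ is the difference between the noise-corrected loss vectors of $\widehat h$ and of any other classifier. The same vector gives their Theorem 1 in one line. For the logistic loss, it gives a different kind of proof: if the other classifier is better on clean labels, then adding a multiple of $\mathbf v$ to the scores lowers the logistic risk on noisy labels. That proof never refers to the true class probabilities, clean or noisy.

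**Relationship with previous proofs.** Strong properness is due to Agarwal (2014), and the binary 0-1 case of the noisy-label bound to Menon et al. (2015). Bao & Takatsu (2025) extend the multiclass bound to strictly proper losses, and Zhang & Agarwal (2024) treat non-decomposable performance measures. Both pass through a norm of the CPE error. For clean labels, closely related square-root bounds appear in Ciliberto et al. (2016), Osokin et al. (2017), Nowak-Vila et al. (2019) and Blondel (2019). Like Zhang et al. (2021), these four works compare with the Bayes prediction at each instance and then average using Jensen's inequality. The simplest proof of Eq. (1) known to us is the original one. It is already short, so the saving for general losses is modest. The saving is larger for the logistic loss. Table 1 gives a step-by-step comparison.

**Relationship with previous techniques.** Our contribution is the arrangement of the proof, and its ingredients are known.

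- The inequality expressing optimality of a plug-in rule under its own model is classical (Devroye et al., 1996, Chapter 2), and is also the central step of Zhang et al. (2021).
- Eq. (4) below is the unbiased estimator identity of Natarajan et al. (2013) and van Rooyen & Williamson (2017). Constants defined by differences of loss vectors appear in Osokin et al. (2017).
- Gopalan et al. (2023) compare a plug-in rule with arbitrary competitors by using losses as test functions.
- Błasiok et al. (2023) bound binary calibration error by moving a predictor along a test function and measuring the decrease in squared or logistic loss. Our two main computations follow this pattern, with $\mathbf v$ as the test function. The first is also the textbook proof of the Cauchy–Schwarz inequality. The second uses the variance estimate behind Hoeffding's lemma, which is a known route to Pinsker's inequality (Boucheron et al., 2013).

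**Organization.** Section 2 fixes the setting, and Section 3 introduces the vector $\mathbf v$. Section 4 states the regret bounds, and Section 5 shows that their constants are optimal. The proofs follow the references.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\Delta_n$ for the set of probability vectors in $\mathbb R^n$, and $\mathbf e_y$ for the $y$-th coordinate vector. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. All maps are assumed measurable. Inside an expectation, functions on the instance space are evaluated at the random instance $X$.

## 2. Preliminaries

Let $X\in\mathcal X$ be an instance, $Y\in[n]$ its clean label, and $\widetilde Y\in[n]$ its noisy label. The CCN assumption is that

$$
\mathbf P(\widetilde Y=j\mid X,Y)=C_{Y,j}\qquad\text{for all } j\in[n],
$$

where $\mathbf C$ is row-stochastic. As in Zhang et al. (2021), $\mathbf C$ is invertible. The laws of $(X,Y)$ and $(X,\widetilde Y)$ are $D$ and $\widetilde D$. The noisy class probability function $\mathbf p:\mathcal X\to\Delta_n$ is given by $p_j(x)=\mathbf P(\widetilde Y=j\mid X=x)$.

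Fix a loss matrix $\mathbf L\in\mathbb R_+^{n\times n}$ with columns $\boldsymbol\ell_1,\dots,\boldsymbol\ell_n$. A classifier $h:\mathcal X\to[n]$ has risk and regret

$$
\operatorname{er}^{\mathbf L}_D[h]=\mathbf E\big[L_{Y,h(X)}\big],\qquad
\operatorname{regret}^{\mathbf L}_D[h]=\operatorname{er}^{\mathbf L}_D[h]-\inf_{h'}\operatorname{er}^{\mathbf L}_D[h'] .
$$

For a score space $\mathcal U$ and a surrogate loss $\psi:[n]\times\mathcal U\to\mathbb R_+$, a scoring function $\mathbf f:\mathcal X\to\mathcal U$ has risk and regret

$$
\operatorname{er}^{\psi}_{\widetilde D}[\mathbf f]=\mathbf E\big[\psi(\widetilde Y,\mathbf f(X))\big],\qquad
\operatorname{regret}^{\psi}_{\widetilde D}[\mathbf f]=\operatorname{er}^{\psi}_{\widetilde D}[\mathbf f]-\inf_{\mathbf f'}\operatorname{er}^{\psi}_{\widetilde D}[\mathbf f'] .
$$

Both infima range over all measurable functions. They are finite because constant functions have finite risk.

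Our bounds use the constant

$$
K:=\max_{y,y'}\big\|\mathbf C^{-1}(\boldsymbol\ell_y-\boldsymbol\ell_{y'})\big\|\;\le\;\sqrt2\,\max_y\|\boldsymbol\ell_y\|\cdot\|\mathbf C^{-1}\| . \tag{2}
$$

The inequality holds because $\|\mathbf a-\mathbf b\|^2\le\|\mathbf a\|^2+\|\mathbf b\|^2$ for nonnegative vectors. If $K=0$, all columns of $\mathbf L$ coincide and every classifier has zero regret, so we assume $K>0$.

## 3. Noise-Corrected Plug-in Method Against a Competitor

Given a CPE model $\mathbf q:\mathcal X\to\Delta_n$, the noise-corrected plug-in classifier is

$$
\widehat h(x)\in\operatorname*{argmin}_{y\in[n]}\,\langle\mathbf q(x),\mathbf C^{-1}\boldsymbol\ell_y\rangle ,
$$

with ties broken arbitrarily. For any competing classifier $h$, put

$$
r=\operatorname{er}^{\mathbf L}_D[\widehat h]-\operatorname{er}^{\mathbf L}_D[h],
\qquad
\mathbf v(x)=\mathbf C^{-1}\big(\boldsymbol\ell_{\widehat h(x)}-\boldsymbol\ell_{h(x)}\big).
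$$

The regret of $\widehat h$ is the supremum of $r$ over $h$, so it suffices to bound $r$ whenever $r>0$. By the definitions of $\widehat h$ and $K$,

$$
\langle\mathbf q(x),\mathbf v(x)\rangle\le0\quad\text{and}\quad\|\mathbf v(x)\|\le K\qquad\text{for all }x. \tag{3}
$$

Conditioning $v_{\widetilde Y}(X)$ on $X$ for the first equality, and on $(X,Y)$ for the second, gives

$$
\mathbf E\langle\mathbf p,\mathbf v\rangle=\mathbf E\big[v_{\widetilde Y}(X)\big]=\mathbf E\big[(\mathbf C\mathbf v(X))_Y\big]=r. \tag{4}
$$

The upper bounds below use $\mathbf C$, $\mathbf L$ and $\widehat h$ only through Eqs. (3) and (4).

## 4. Regret Transfer Bounds

We treat arbitrary CPE models, then strongly proper composite losses, and finally the logistic loss. None of the three proofs depends on another.

### 4.1. Bound for Arbitrary CPE Models

**Theorem 1.** *For every $\mathbf q:\mathcal X\to\Delta_n$, the noise-corrected plug-in classifier satisfies*

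$$
\operatorname{regret}^{\mathbf L}_D[\widehat h]\le K\,\mathbf E\|\mathbf p-\mathbf q\| .
$$

By Eq. (2), this implies Theorem 1 of Zhang et al. (2021). The one-line proof is their argument with a fixed competitor in place of the Bayes prediction. We include it for completeness, since the main theorem no longer needs it.

### 4.2. Bound for Strongly Proper Composite Surrogate Losses

**Definition 2** (Agarwal, 2014; Zhang et al., 2021)**.** *Let $s>0$, and let $\boldsymbol\lambda:\Delta_n\to\mathcal U$ be a bijection. A loss $\psi$ is $s$-strongly proper composite with link $\boldsymbol\lambda$ if*

$$
\sum_{y=1}^n a_y\big(\psi(y,\mathbf u)-\psi(y,\boldsymbol\lambda(\mathbf a))\big)\ge\frac s2\big\|\mathbf a-\boldsymbol\lambda^{-1}(\mathbf u)\big\|^2
\qquad\text{for all }\mathbf a\in\Delta_n,\ \mathbf u\in\mathcal U .
$$

Zhang et al. (2021) state this for $\mathcal U=\mathbb R^{n-1}$. The main theorem is the following.

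**Theorem 3.** *Let $\psi$ be $s$-strongly proper composite with link $\boldsymbol\lambda$. For every $\mathbf f:\mathcal X\to\mathcal U$, the noise-corrected plug-in classifier of $\mathbf q=\boldsymbol\lambda^{-1}\circ\mathbf f$ satisfies*

$$
\operatorname{regret}^{\mathbf L}_D[\widehat h]\le K\sqrt{\tfrac2s\operatorname{regret}^{\psi}_{\widetilde D}[\mathbf f]}\,.
$$

By Eq. (2), this gives Eq. (1) with $\sqrt2$ in place of the leading $2$. In particular, if a learner's surrogate regret on $\widetilde D$ tends to zero in probability, then so does its target regret on $D$.

Many links, including the logistic one, are defined only on strictly positive probability vectors. A remark after the proof shows that the theorem holds for such links too, even when $\mathbf p(x)$ has zero entries.

### 4.3. Bound for the Multiclass Logistic Loss

**Example 1** (Multiclass logistic loss)**.** For $\mathbf u\in\mathbb R^n$, the logistic loss and the softmax map $\boldsymbol\sigma$ are

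$$
\psi(y,\mathbf u)=\ln\sum_{i=1}^n e^{u_i}-u_y,\qquad \sigma_y(\mathbf u)=\frac{e^{u_y}}{\sum_i e^{u_i}} .
$$

Neither changes when a constant is added to all coordinates of $\mathbf u$. Subtracting $u_n$ therefore gives the $(n-1)$-dimensional form used by Zhang et al. (2021), with the same risks, regrets and predictions.

For this loss there is no need to establish strong properness, because a better classifier yields a better scoring function explicitly.

**Theorem 4.** *Let $\psi$ be the logistic loss, let $\mathbf f:\mathcal X\to\mathbb R^n$, and let $\widehat h$ be the noise-corrected plug-in classifier of $\mathbf q=\boldsymbol\sigma\circ\mathbf f$. For every competitor with $r>0$,*

$$
\operatorname{er}^{\psi}_{\widetilde D}\Big[\mathbf f+\frac{2r}{K^2}\,\mathbf v\Big]\le\operatorname{er}^{\psi}_{\widetilde D}[\mathbf f]-\frac{r^2}{K^2}\,.
$$

*Consequently,*

$$
\operatorname{regret}^{\mathbf L}_D[\widehat h]\le K\sqrt{\operatorname{regret}^{\psi}_{\widetilde D}[\mathbf f]}\,.
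$$

Zhang et al. (2021) obtain Eq. (1) with $s=1$ for this loss. By Eq. (2), the bound above is at most half of theirs.

*Table 1. Steps used to prove the surrogate regret bound.*

| Step | Zhang et al. (2021) | Theorem 3 | Theorem 4 (logistic) |
|---|---|---|---|
| Optimality of $\widehat h$ under $\mathbf q$ | yes | yes | yes |
| Use of the noise model | invert class probabilities, take adjoint | Eq. (4) | Eq. (4) |
| Pointwise formula for the optimal target risk | yes | no | no |
| Pointwise formula for the optimal surrogate risk | yes | no; compare with $\boldsymbol\lambda\circ\mathbf p$ | no; compare with $\mathbf f+t\mathbf v$ |
| Intermediate bound by $\mathbf E\lVert\mathbf p-\mathbf q\rVert$ | yes | no | no |
| Strong properness | yes | yes | no |
| Analytic tools | Cauchy–Schwarz and Jensen; also Pinsker for logistic | one square | one Taylor bound |

## 5. Optimality of the Constants

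The shorter proofs lose nothing in the worst case.

**Proposition 5.** *Consider the binary 0-1 loss, with each label flipped with probability $\gamma\in[0,\frac12)$. Then Eq. (2) is an equality. Moreover, none of the regret bounds in Theorems 1, 3 and 4 remains valid if $K$ is replaced by $cK$ for a constant $c<1$.*

## 6. Conclusion

The regret bound for the noise-corrected plug-in method follows from three properties of the vector $\mathbf v$: it is bounded, its inner product with the model is nonpositive, and its mean at the noisy label is the clean risk difference. Expanding one square turns these properties into the bound for every strongly proper composite loss, with the optimal constant. For the logistic loss, the same properties make $\mathbf v$ a descent direction, and the bound follows without any analysis of the CPE error.

---

# Supplementary Material

## A. Proof of Theorem 1

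*Proof.* For every competitor, Eqs. (3) and (4) and the Cauchy–Schwarz inequality give

$$
r=\mathbf E\langle\mathbf p,\mathbf v\rangle\le\mathbf E\langle\mathbf p-\mathbf q,\mathbf v\rangle\le K\,\mathbf E\|\mathbf p-\mathbf q\| . \qquad\square
$$

## B. Proof of Theorem 3

*Proof.* We may assume that $R=\operatorname{regret}^{\psi}_{\widetilde D}[\mathbf f]$ is finite. Averaging Definition 2 with $\mathbf a=\mathbf p(X)$ and $\mathbf u=\mathbf f(X)$ gives

$$
\tfrac s2\,\mathbf E\|\mathbf p-\mathbf q\|^2\le\operatorname{er}^{\psi}_{\widetilde D}[\mathbf f]-\operatorname{er}^{\psi}_{\widetilde D}[\boldsymbol\lambda\circ\mathbf p]\le R. \tag{5}
$$

Take a competitor with $r>0$, and set $t=r/K^2$. By Eqs. (3)–(5),

$$
0\le\mathbf E\|\mathbf p-\mathbf q-t\mathbf v\|^2
=\underbrace{\mathbf E\|\mathbf p-\mathbf q\|^2}_{\le\,2R/s}
-2t\,\underbrace{\mathbf E\langle\mathbf p-\mathbf q,\mathbf v\rangle}_{\ge\, r}
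+t^2\,\underbrace{\mathbf E\|\mathbf v\|^2}_{\le\, K^2}
\le\frac{2R}{s}-\frac{r^2}{K^2}\,.
$$

Hence $r\le K\sqrt{2R/s}$. $\square$

**Remark (links undefined on the boundary).** Suppose that $\boldsymbol\lambda$ is a bijection from the strictly positive probability vectors onto $\mathcal U$, and that Definition 2 holds for such vectors $\mathbf a$. Then $\boldsymbol\lambda\circ\mathbf p$ may be undefined, but the inequality between the two ends of Eq. (5) still holds, and hence so does the theorem.

To see this, fix $\varepsilon\in(0,1)$. At each $x$, the vector $\mathbf a=(1-\varepsilon)\mathbf p+\varepsilon\mathbf q$ is strictly positive. Put $g_y=\psi(y,\mathbf f)-\psi(y,\boldsymbol\lambda(\mathbf a))$. Definition 2 applied to the pair $(\mathbf q,\boldsymbol\lambda(\mathbf a))$ gives $\langle\mathbf q,\mathbf g\rangle\le0$. Applying it to $(\mathbf a,\mathbf f)$ then gives

$$
(1-\varepsilon)\langle\mathbf p,\mathbf g\rangle\ge\langle\mathbf a,\mathbf g\rangle\ge\tfrac s2(1-\varepsilon)^2\|\mathbf p-\mathbf q\|^2 .
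$$

Thus $R\ge\mathbf E\langle\mathbf p,\mathbf g\rangle\ge\frac s2(1-\varepsilon)\,\mathbf E\|\mathbf p-\mathbf q\|^2$. Now let $\varepsilon\to0$.

## C. Proof of Theorem 4

*Proof.* Fix $x$ and $y$, suppress the argument $x$, and let $\varphi(t)=\psi(y,\mathbf f+t\mathbf v)$. With $\mathbf a=\boldsymbol\sigma(\mathbf f+t\mathbf v)$, differentiation gives

$$
\varphi'(t)=\langle\mathbf a,\mathbf v\rangle-v_y,\qquad
\varphi''(t)=\sum_i a_iv_i^2-\langle\mathbf a,\mathbf v\rangle^2 .
$$

At $t=0$ we have $\mathbf a=\mathbf q$, so $\varphi'(0)\le-v_y$ by Eq. (3). The second derivative is the variance of $v_i$ for $i\sim\mathbf a$. A variance is at most the mean squared distance from the midpoint of the range, so

$$
\varphi''(t)\le\tfrac14\max_{i,j}(v_i-v_j)^2\le\tfrac12\|\mathbf v\|^2\le\tfrac12K^2 .
$$

By Taylor's theorem, for every $t\ge0$,

$$
\psi(y,\mathbf f+t\mathbf v)\le\psi(y,\mathbf f)-t\,v_y+\tfrac14t^2K^2 .
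$$

Averaging over $(x,y)\sim\widetilde D$ and using Eq. (4) gives

$$
\operatorname{er}^{\psi}_{\widetilde D}[\mathbf f+t\mathbf v]\le\operatorname{er}^{\psi}_{\widetilde D}[\mathbf f]-tr+\tfrac14t^2K^2 .
$$

Taking $t=2r/K^2$ proves the first claim. It follows that $\operatorname{regret}^{\psi}_{\widetilde D}[\mathbf f]\ge r^2/K^2$ for every competitor with $r>0$, which is the second. $\square$

## D. Proof of Proposition 5

*Proof.* Put $\alpha=1-2\gamma$. The matrix $\mathbf C$ is symmetric with eigenvalues $1$ and $\alpha$, and $\boldsymbol\ell_2-\boldsymbol\ell_1=(1,-1)^\top$ is an eigenvector for $\alpha$. Hence $\|\mathbf C^{-1}\|=1/\alpha$ and $K=\sqrt2/\alpha$. Both columns of $\mathbf L$ have norm $1$, so Eq. (2) is an equality.

Let $\mathcal X$ be a single point and let $\mathbf q=(\frac12,\frac12)$. The two labels tie, and by symmetry we may suppose that $\widehat h$ predicts $2$. Give the clean label the distribution $(\frac12+\varepsilon,\frac12-\varepsilon)$, where $0<\varepsilon<\frac12$. Then $\mathbf p=(\frac12+\alpha\varepsilon,\frac12-\alpha\varepsilon)$, and

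$$
\operatorname{regret}^{\mathbf L}_D[\widehat h]=2\varepsilon=K\|\mathbf p-\mathbf q\| .
$$

This is equality in Theorem 1.

For any link $\boldsymbol\lambda$, the squared loss $\psi(y,\mathbf u)=\|\mathbf e_y-\boldsymbol\lambda^{-1}(\mathbf u)\|^2$ satisfies Definition 2 with equality for $s=2$. The score $\mathbf f=\boldsymbol\lambda(\mathbf q)$ therefore has surrogate regret $\|\mathbf p-\mathbf q\|^2$, which gives equality in Theorem 3.

For the logistic loss, take $\mathbf f=\mathbf 0$. The risk is convex in the score and has zero gradient at $(\ln p_1,\ln p_2)$, so

$$
\operatorname{regret}^{\psi}_{\widetilde D}[\mathbf f]=p_1\ln(2p_1)+p_2\ln(2p_2)=2\alpha^2\varepsilon^2+O(\varepsilon^4).
$$

The regret bound of Theorem 4 is thus $2\varepsilon\,(1+O(\varepsilon^2))$, and its ratio to the target regret tends to $1$ as $\varepsilon\to0$. $\square$
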